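\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\eqqref}[1]{Eq.~(\ref{#1})}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\newcounter{Alg}
\newenvironment{algorithm}[1]{
\refstepcounter{Alg}{\flushleft\bf Algorithm \theAlg.}\ \textit{#1}}{}

\title{On the Possible Spectra of Large Birth-and-Death Processes\\
with Catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In this paper we determine all limiting eigenvalue distributions of finite
birth-and-death generators with state dependent catastrophes and uniformly
bounded rates. They are the compactly supported, conjugation invariant
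probability measures whose logarithmic potential lies below that of a mixture
of uniform distributions on circles $|\lambda+w|=w$ of bounded radii. The same
measures, and no others, arise from all generators with bounded rates whose
short cycles asymptotically satisfy Kolmogorov's reversibility criterion,
whatever their transition graph.

The result rests on two theorems for finite matrices. The first bounds the
characteristic polynomial of an arbitrary generator in the whole complex
plane. The second is a constructive converse. It holds up to an arbitrarily
small shift of the eigenvalues and a number of additional states that depends
on the shift and on the constants in the bound, but not on the degree.

Furthermore, we show that finitely many leading eigenvalues can be prescribed,
subject only to conjugation symmetry and the Perron--Frobenius condition. For a
class of i.i.d.\ rates we compute the limiting distribution and decide when it
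is real.

\section{Introduction}
\subsection{Motivation}
In this paper we ask which collections of complex numbers can be the
eigenvalues of a birth-and-death process with catastrophes. The generator $B$
of such a process is tridiagonal apart from its first column. It models queues
that are occasionally cleared, populations that are wiped out and searches that
are restarted. Katehakis, Smit and Spieksma~\cite{KSS} gave a fast method to
invert $B$, and a procedure that obtains its eigenvalues from those of its
tridiagonal part. They conjectured a sign condition which, by their argument,
would make all these eigenvalues real.

We show that the truth lies at the other extreme. When the number of states is
large, one column of catastrophes produces every eigenvalue distribution that
can be produced by breaking reversibility on long cycles. We also describe
these distributions explicitly.

The main result is Theorem~\ref{thm:limit}. It says that a compactly
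supported, conjugation invariant probability measure $\mu$ is a limit of
eigenvalue distributions of matrices $B$ with bounded rates if and only if
\begin{equation}\label{eq:main}
\int\log|\lambda-\zeta|\,d\mu(\zeta)\ \le\
\int\log\max\{w,|\lambda+w|\}\,d\nu(w)
\qquad\text{for all }\lambda\in\mathbb C,
\end{equation}
for a compactly supported probability measure $\nu$ on $[0,\infty)$. There is
at most one candidate for $\nu$, because its moments are determined by those of
$\mu$. The same condition characterizes the limits of all \emph{locally
reversible} sequences of generators (Definition~\ref{def:lr}). With bounded
rates, this class contains arbitrary chains on locally tree-like graphs, biased
walks on large tori, dense chains with small individual rates, and reversible
chains that are modified in a vanishing fraction of their rows or columns.

The remainder is arranged in the following way. After fixing notation we review
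earlier work in Section~\ref{sec:lit}. In Section~\ref{sec:bound} we prove an
inequality for the characteristic polynomial of any finite generator. In
Section~\ref{sec:construct} we give Algorithm~\ref{Alg:real}, which turns a
polynomial that satisfies such an inequality into a matrix $B$, at the price of
a small shift and some additional states. There we also prescribe the leading
eigenvalues of $B$. The main theorem is proved in Section~\ref{sec:limit}.
Section~\ref{sec:app} contains applications to general chains, to oscillating
modes and to random rates.

\subsection{Preliminaries}
A \emph{generator} is a finite real square matrix $Q=(q_{ij})$ with
nonnegative off-diagonal entries and nonpositive row sums. Its rates are
\emph{bounded by} $K$ if $|q_{ii}|\le K$ for all $i$. By a \emph{matrix $B$} we
mean, as in \cite{KSS}, a generator on $\{0,\ldots,\ell\}$ of the form
\begin{equation}\label{eq:b}
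B=\left[\begin{array}{ccccc}
-b^d_0-b^u_0&b^u_0&0&\cdots&0\\
b^d_1+b^z_1&-b^w_1&b^u_1&\ddots&\vdots\\
b^z_2&b^d_2&-b^w_2&\ddots&0\\
\vdots&&\ddots&\ddots&b^u_{\ell-1}\\
b^z_\ell&0&\cdots\ &b^d_\ell&-b^w_\ell
\end{array}\right],
\end{equation}
where all rates are nonnegative, $b^d_0>0$, $b^u_\ell=0$ and
$b^w_i=b^z_i+b^d_i+b^u_i>0$. We always take $\ell$ finite. We write $e_0$ for
the column vector $(1,0,\ldots,0)'$.

For $K\ge0$ and a list $w=(w_1,\ldots,w_n)$ of nonnegative numbers we put
\[
\Delta_K=\{\lambda:|\lambda+K|\le K\},\qquad
\Omega_w(\lambda)=\prod_{j=1}^n\max\{w_j,|\lambda+w_j|\}.
\]
The discs $\Delta_K$ increase with $K$.

A \emph{cycle} $c$ is a cyclic sequence of $|c|\ge2$ distinct states,
identified with its reversal. We also write $c$ for its set of states. If
$|c|\ge3$, let $q^+(c)$ and $q^-(c)$ be the products of the entries of $Q$
along $c$ in the two directions, and put
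\[
h(c)=2\sqrt{q^+(c)q^-(c)},\qquad
\alpha(c)=\Big(\sqrt{q^+(c)}-\sqrt{q^-(c)}\Big)^2 .
\]
For $c=\{i,j\}$ put $h(c)=q_{ij}q_{ji}$ and $\alpha(c)=0$. We call $c$
\emph{unbalanced} if $\alpha(c)>0$. By Kolmogorov's criterion, an irreducible
chain is reversible exactly when it has no unbalanced cycle. Let $m(Q)$ be the
least size of a set of states that meets every unbalanced cycle. In
\eqqref{eq:b} all such cycles contain state $0$, so $m(B)\le1$.

We will use the following consequences of the Perron--Frobenius theorem,
cf.~\cite{BP}. Let $Q$ be real with nonnegative off-diagonal entries.
\begin{enumerate}[label=(P\arabic*)]
\item The largest real part of an eigenvalue of $Q$ is itself an eigenvalue.
\item If it is negative, all principal minors of $-Q$ are positive. If $Q$ is
also irreducible, all entries of $-Q^{-1}$ are positive.
\item If it is nonpositive and all $q_{ii}\ge-K$, then $Q+KI$ is nonnegative
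with spectral radius at most $K$, so the eigenvalues of $Q$ lie in $\Delta_K$.
\end{enumerate}
For the classical determinant identities and inequalities we refer to
\cite{HJ}, and for subharmonic functions to \cite{Ransford}.

\subsection{Related Literature}\label{sec:lit}
First, Kolmogorov's question on the location of a single eigenvalue of a Markov
chain was treated by Dmitriev and Dynkin~\cite{DD} and
Karpelevich~\cite{Karp}. The corresponding question for the whole spectrum is
the nonnegative inverse eigenvalue problem, for which no explicit solution is
known in general. Boyle and Handelman~\cite{BH} solved it for primitive
matrices when arbitrarily many zeros may be appended, and
Laffey~\cite{Laffey} gave a constructive version. We borrow from this work the
idea of allowing additional eigenvalues. Ours need not be zero, but their
number has to be small compared with the size of the list.

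Second, the closest predecessor of our main theorem is due to Bergweiler and
Eremenko~\cite{BE}. They characterized the limiting zero distributions of
polynomials with positive coefficients by the inequality $U(z)\le U(|z|)$ for
the logarithmic potential. Our answer has the same form, with a different
inequality and a different proof.

Third, several of our tools are known. The symmetrization
$\sqrt{q_{ij}q_{ji}}$ was used by Schwenk~\cite{Schwenk} to bound the Perron
root. The induction in Proposition~\ref{prop:mono} is the standard one for the
repulsive lattice gas, cf.~Scott and Sokal~\cite{SS}. For $B$ alone, a bound of
the type of Theorem~\ref{thm:bound} can also be read off from Miclo's
representation of absorption times~\cite{Miclo}. Our construction combines pole
placement with Brauer's rank one shift~\cite{Brauer}; the use of such a shift
to restore nonnegativity is common, see Guo~\cite{Guo}. Multipliers taken from
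truncated power series appear in Kim, Ormes and Roush~\cite{KOR}.

Fourth, limiting spectra have been studied for particular models, such as
killed birth-and-death processes \cite{CCM} and random generators
\cite{BCC,NDH}. For the ring model of Hatano and Nelson~\cite{HN}, Goldsheid
and Khoruzhenko~\cite{GK} showed that the limiting potential is the maximum of
a constant and the potential of a real measure. In Section~\ref{sec:random} we
find that random catastrophes lead to the same formula.

In comparison, we describe all possible limits for a class of non-reversible
generators, and we are not aware of an earlier result of this kind. We do not
solve the exact inverse eigenvalue problem for a fixed number of states.

\section{A Bound for the Characteristic Polynomial of a Generator}
\label{sec:bound}
In this section $Q$ is a real $n\times n$ matrix with nonnegative off-diagonal
entries and no eigenvalue with positive real part. Every generator has these
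properties. Let $H$ be the symmetric matrix with the same diagonal as $Q$ and
with off-diagonal entries $\sqrt{q_{ij}q_{ji}}$. Let $w_1\le\cdots\le w_n$ be
the eigenvalues of $-H$.

\begin{theorem}\label{thm:bound}
The numbers $w_j$ are nonnegative, and
\begin{equation}\label{eq:bound}
|\det(\lambda I-Q)|\le D\,\Omega_w(\lambda)
\qquad\text{for all }\lambda\in\mathbb C,
\end{equation}
with $D=2^{m(Q)}$. If $Q$ is invertible, this also holds with
$D=\det H/\det Q$.
\end{theorem}

The constant $2^{m(Q)}$ is optimal. For $m$ disjoint directed cycles of length
$k\ge3$ with unit rates we have $H=-I$ and
$\det(\lambda I-Q)=((\lambda+1)^k-1)^m$, so that equality holds when
$(\lambda+1)^k=-1$.

In the next three propositions we assume that $Q$ is invertible. Let $X$ be the
set of all states, and let $Q_S$, $H_S$ denote principal submatrices. The
letter $\mathcal C$ stands for a possibly empty family of pairwise disjoint
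cycles, and also for the set of states that it covers. Decomposing permutations
into cycles gives
\begin{equation}\label{eq:leibniz}
\det(\lambda I-Q_S)=\sum_{\mathcal C\subseteq S}\
\prod_{c\in\mathcal C}\big(-h(c)-\alpha(c)\big)
\prod_{i\in S\setminus\mathcal C}(\lambda-q_{ii}).
\end{equation}
The same formula without the terms $\alpha(c)$ gives $\det(\lambda I-H_S)$. At
$\lambda=0$ we interpolate between the two:
\[
Z_S(t)=\sum_{\mathcal C\subseteq S}\
\prod_{c\in\mathcal C}\big(-h(c)-t\alpha(c)\big)
\prod_{i\in S\setminus\mathcal C}(-q_{ii}),\qquad 0\le t\le1 .
\]

\begin{proposition}\label{prop:mono}
For all $T\subseteq S\subseteq X$, the function $Z_S$ is positive and
$Z_T/Z_S$ is nondecreasing on $[0,1]$.
\end{proposition}
\begin{proof}
We use induction on $|S|$, starting from $Z_\emptyset=1$. We have
\begin{equation}\label{eq:deriv}
\frac{d}{dt}Z_S(t)=-\sum_{c\subseteq S}\alpha(c)Z_{S\setminus c}(t)\le0 .
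\end{equation}
Hence $Z_S(t)\ge Z_S(1)=\det(-Q_S)>0$, by (P1) and (P2). For $i\in S$, sorting
the families by the cycle that contains $i$ gives
\begin{equation}\label{eq:pivot}
\frac{Z_S(t)}{Z_{S\setminus i}(t)}=-q_{ii}-\sum_{c:\ i\in c\subseteq S}
\big(h(c)+t\alpha(c)\big)\frac{Z_{S\setminus c}(t)}{Z_{S\setminus i}(t)} .
\end{equation}
By the induction hypothesis this is nonincreasing. If $T\ne S$, choose
$i\in S\setminus T$. Then $Z_T/Z_S$ is the product of the positive
nondecreasing functions $Z_T/Z_{S\setminus i}$ and $Z_{S\setminus i}/Z_S$.
\end{proof}

In particular all principal minors $Z_S(0)$ of $-H$ are positive. Thus $-H$ and
$G:=-H^{-1}$ are positive definite. By Jacobi's identity,
$\det G_S=Z_{X\setminus S}(0)/Z_X(0)$. We define
\[
\xi(c):=\alpha(c)\det G_c\ \ge 0 .
\]

\begin{proposition}\label{prop:xi}
The following is true for every state $i$:
\[
\sum_{c\ni i}\xi(c)\le1,\qquad\text{and moreover}\qquad
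\sum_c\xi(c)\le\log\frac{\det H}{\det Q}.
\]
\end{proposition}
\begin{proof}
Take $S=X$ and $t=1$ in \eqqref{eq:pivot}, and replace the ratios on its right
side by their values at $t=0$. By Proposition~\ref{prop:mono} this does not
decrease the right side. Using \eqqref{eq:pivot} at $t=0$ as well, we find
\[
0<\frac{Z_X(1)}{Z_{X\setminus i}(1)}\le
\frac{Z_X(0)}{Z_{X\setminus i}(0)}\Big(1-\sum_{c\ni i}\xi(c)\Big).
\]
For the second inequality, \eqqref{eq:deriv} and Proposition~\ref{prop:mono}
give
\[
\log\frac{Z_X(0)}{Z_X(1)}
=\int_0^1\sum_c\alpha(c)\frac{Z_{X\setminus c}(t)}{Z_X(t)}\,dt
\ge\sum_c\xi(c).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:inter}
For all $S\subseteq X$ and $\lambda\in\mathbb C$,
\[
|\det(\lambda I-H_{X\setminus S})|\le\det G_S\cdot\Omega_w(\lambda).
\]
\end{proposition}
\begin{proof}
Let $w'_1\le w'_2\le\cdots$ be the eigenvalues of $-H_{X\setminus S}$. By
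Cauchy's interlacing theorem $w'_j\ge w_j>0$. So $1+\lambda/w'_j$ is a convex
combination of $1$ and $1+\lambda/w_j$, and therefore
\[
\frac{|\det(\lambda I-H_{X\setminus S})|}{Z_{X\setminus S}(0)}
=\prod_{j=1}^{n-|S|}\Big|1+\frac{\lambda}{w'_j}\Big|
\le\prod_{j=1}^n\max\Big\{1,\Big|1+\frac\lambda{w_j}\Big|\Big\}
=\frac{\Omega_w(\lambda)}{Z_X(0)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $Q$ be invertible. Expand the first product in \eqqref{eq:leibniz} and
collect the terms according to the cycles that contribute a factor $\alpha(c)$.
This gives
\[
\det(\lambda I-Q)=\sum_{\mathcal C}\ \prod_{c\in\mathcal C}(-\alpha(c))\cdot
\det(\lambda I-H_{X\setminus\mathcal C}).
\]
Since $G$ is positive definite, Fischer's inequality gives
$\det G_{\mathcal C}\le\prod_{c\in\mathcal C}\det G_c$. Hence, by
Proposition~\ref{prop:inter},
\begin{equation}\label{eq:xibound}
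|\det(\lambda I-Q)|\le\Omega_w(\lambda)\sum_{\mathcal C}
\prod_{c\in\mathcal C}\xi(c)\le\Omega_w(\lambda)\exp\Big(\sum_c\xi(c)\Big).
\end{equation}
Proposition~\ref{prop:xi} now yields the constant $\det H/\det Q$.

Next, let $Y$ be a set of $m(Q)$ states that meets every unbalanced cycle.
Assign to each such cycle one of its states in $Y$. Disjoint cycles receive
different states, so
\[
\sum_{\mathcal C}\prod_{c\in\mathcal C}\xi(c)\le
\prod_{i\in Y}\Big(1+\sum_{c\ni i}\xi(c)\Big)\le2^{m(Q)} .
\]
If $Q$ is singular, we apply the result to $Q-\eps I$ and let
$\eps\downarrow0$.
\end{proof}

\section{Construction of Matrix \emph{B} with Prescribed Eigenvalues}
\label{sec:construct}
We distinguish two cases. In the first we prescribe a long list of eigenvalues
and use few additional states. In the second the number of states is free, but
all other eigenvalues must lie far to the left.

\subsection{The Case of Few Additional States}
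By Theorem~\ref{thm:bound}, the characteristic polynomial of every matrix $B$
is bounded by $2\Omega_w$ for some list $w$. The following theorem is a
converse.

\begin{theorem}\label{thm:real}
Let $0<\eps\le K$ and $D\ge2$. Let $p$ be a real monic polynomial of degree
$n\ge1$ with all zeros in $\Delta_K$, and suppose that $|p|\le D\,\Omega_w$ on
$\mathbb C$ for some $w\in[0,K]^n$. Then there is a matrix $B$, with rates
bounded by $K+\eps$ and with at most
\[
n+300\,(K/\eps)^2\log D
\]
states, such that $p(\lambda+\eps)$ divides $\det(\lambda I-B)$.
\end{theorem}

The matrix is built by Algorithm~\ref{Alg:real}. The idea is that a constant
catastrophe rate only shifts the eigenvalues of a pure birth process, apart
from one, while it leaves room for changes of either sign in the first column.

\begin{algorithm}{Construction of $B$ from $p$ and $w$.}\label{Alg:real}
\begin{itemize}
\item[] At stage 0:
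\begin{enumerate}[label=\alph*)]
\item Put $\eta=\eps/4$, $L=2+K/\eta$, $M=\lfloor8L^2\log D\rfloor$ and
$\ell=n+M$.
\item Arrange $w_1,\ldots,w_n$ and $M$ copies of $K$ as
$v_0\ge\cdots\ge v_{\ell-1}$. Put $u_j=v_j+2\eta$.
\end{enumerate}
\item[] At stage 1:
\begin{enumerate}[label=\alph*)]
\item Divide $\prod_j(x+v_j)$ by $p(x)$ with remainder, and call the quotient
$r(x)$.
\item Compute the real coefficients $g_0=1,g_1,\ldots,g_\ell$ in the expansion
\begin{equation}\label{eq:newton}
p(x)r(x)=\sum_{k=0}^{\ell}g_k\prod_{j<k}u_j\prod_{k\le j<\ell}(x+v_j).
\end{equation}
\end{enumerate}
\item[] At stage 2:
\begin{enumerate}[label=\alph*)]
\item Form the matrix $A$ of \eqqref{eq:A}, with $a=\eta$ and $z=2\eta$.
\item Compute $f=-A^{-1}e_0$ and return $B=\diag(f)^{-1}A\diag(f)$.
\end{enumerate}
\end{itemize}
\end{algorithm}

Proposition~\ref{prop:place} justifies stage 2, provided that the $g_k$ are
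small. Propositions~\ref{prop:mult} and~\ref{prop:coef} show that they are.

\begin{proposition}\label{prop:place}
Let $\ell\ge1$, $0<a<z$ and $u_0,\ldots,u_{\ell-1}>0$. Let
$g_0=1,g_1,\ldots,g_\ell$ be real numbers with
\begin{equation}\label{eq:small}
\max\{a,u_0,\ldots,u_{\ell-1}\}\sum_{k=1}^{\ell}|g_k|<a,
\end{equation}
and put $F(s)=\sum_{k=0}^\ell g_k\prod_{j<k}u_j\prod_{k\le j<\ell}(s+u_j)$.
Then there is a matrix $B$ on $\{0,\ldots,\ell\}$, with rates bounded by
$z+\max_ju_j$, such that
\[
\det(\lambda I-B)=(\lambda+z-a)\,F(\lambda+z).
\]
\end{proposition}
\begin{proof}
Put $u_\ell=g_{\ell+1}=0$. Let $W$ be the pure birth generator, with diagonal
entries $-u_j$ and superdiagonal entries $u_j$. Define
\begin{equation}\label{eq:A}
A=W-zI+y\,e_0',\qquad y_j=a(g_0+\cdots+g_j)-u_jg_{j+1}\quad(0\le j\le\ell).
\end{equation}
By \eqqref{eq:small} all $y_j$ are positive. So $A$ is irreducible and has
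nonnegative off-diagonal entries.

Write $s=\lambda+z$ and $\phi_j=\prod_{i<j}u_i/(s+u_i)$, so that
$\phi_{\ell+1}=0$. The entries in row $0$ of $(sI-W)^{-1}$ are
$\rho_j=\phi_j/(s+u_j)$. They satisfy $u_j\rho_j=\phi_{j+1}$ and
$s\rho_j=\phi_j-\phi_{j+1}$. Summation by parts gives
\[
1-\sum_{j=0}^\ell\rho_jy_j
=1-\frac as\sum_{k=0}^\ell g_k\phi_k+\sum_{k=1}^\ell g_k\phi_k
=\Big(1-\frac as\Big)\sum_{k=0}^\ell g_k\phi_k .
\]
The left side equals $\det(\lambda I-A)/\det(sI-W)$, and
$\det(sI-W)=s\prod_{j<\ell}(s+u_j)$. Thus $\det(\lambda I-A)=(s-a)F(s)$.

For $\re s\ge0$ we have $|\phi_k|\le1$, and $\sum_{k\ge1}|g_k|<1$, so
$F(s)\ne0$. Hence all eigenvalues of $A$ have negative real part, and
$f=-A^{-1}e_0$ is positive by (P2). The matrix $B=\diag(f)^{-1}A\diag(f)$ has
the same diagonal and sign pattern as $A$. Its row sums are $(Af)_i/f_i$, which
is $-1/f_0$ for $i=0$ and zero otherwise. So it has the form of \eqqref{eq:b}
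with $b^d_0=1/f_0$, and its diagonal entries are at least $-z-\max_ju_j$.
\end{proof}

In this construction $b^d_i=0$ for $i\ge1$, but all rates can be made positive.
Indeed, add a small $\delta>0$ to the subdiagonal of $W$. The characteristic
polynomial of $A$ remains affine in $y$, and the coefficient of $y_j$ is
$-u_0\cdots u_{j-1}$ times a monic polynomial of degree $\ell-j$. The vector
$y$ that gives the required polynomial therefore solves a nonsingular
triangular system. It is continuous in $\delta$, and positive for small
$\delta$.

\begin{proposition}\label{prop:mult}
Under the assumptions of Theorem~\ref{thm:real}, for all $x\in\mathbb C$:
\[
|p(x)r(x)|\le(M+1)D^{2L}\prod_{j=0}^{\ell-1}\max\{v_j+\eta,|x+v_j|\}.
\]
\end{proposition}
\begin{proof}
The function $\psi(x)=\prod_{j=1}^n(x+w_j)/p(x)$ is analytic and has no zeros
outside $\Delta_K$, and $\psi(\infty)=1$. Outside $\Delta_K$ we have
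$\Omega_w(x)=\prod_j|x+w_j|$. Hence $\log(D|\psi|)$ is a nonnegative harmonic
function there, with value $\log D$ at infinity. By Harnack's inequality,
\[
\log(D|\psi(x)|)\le\frac{2K+\eta}{\eta}\log D\le2L\log D
\qquad\text{for }|x+K|=K+\eta .
\]
So the coefficients in $\psi(x)=\sum_{k\ge0}\psi_k(x+K)^{-k}$ satisfy
$|\psi_k|\le D^{2L-1}(K+\eta)^k$. The quotient $r$ is the polynomial part of
$(x+K)^M\psi(x)$. Thus
\[
|r(x)|=\Big|\sum_{k=0}^M\psi_k(x+K)^{M-k}\Big|
\le(M+1)D^{2L-1}\max\{K+\eta,|x+K|\}^M .
\]
Multiplying by $|p|\le D\,\Omega_w$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:coef}
Under the same assumptions, the coefficients in \eqqref{eq:newton} satisfy
$\sum_{k\ge1}|g_k|<1/L$.
\end{proposition}
\begin{proof}
The remainder at stage 1 has degree less than $n=\ell-M$. Therefore
$g_1=\cdots=g_M=0$.

Let $M<k\le\ell$, and let $\Gamma$ be the circle $|x+v_{k-1}|=v_{k-1}+\eta$. It
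encloses $-v_j$ for all $j\ge k-1$. Divide \eqqref{eq:newton} by
$\prod_{j\ge k-1}(x+v_j)$. The terms with index less than $k$ become
polynomials. The terms with index greater than $k$ are $O(|x|^{-2})$ at
infinity and have all their poles inside $\Gamma$. Consequently
\[
g_k\prod_{j<k}u_j=\frac1{2\pi i}\oint_\Gamma
\frac{p(x)r(x)}{\prod_{j\ge k-1}(x+v_j)}\,dx .
\]
On $\Gamma$ the triangle inequality gives $|x+v_j|\ge v_j+\eta$ for
$j\ge k-1$, and $|x+v_j|\le v_j+\eta$ for $j<k-1$. By
Proposition~\ref{prop:mult},
\[
|g_k|\le(M+1)D^{2L}\prod_{j<k}\frac{v_j+\eta}{v_j+2\eta}
\le(M+1)D^{2L}(1-1/L)^k .
\]
We sum over $k>M$ and use $te^{-t/(2L)}\le L$ with $t=M+1$. Since
$M+1>8L^2\log D$, we get
\[
\sum_{k\ge1}|g_k|\le L(M+1)D^{2L}e^{-(M+1)/L}
\le L^2D^{2L}e^{-(M+1)/(2L)}<L^2D^{-2L}.
\]
Finally $L^3\le4^L\le D^{2L}$, because $L\ge6$ and $D\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
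We have $a=\eta$ and $u_j\le K+2\eta=L\eta$, so Proposition~\ref{prop:coef}
gives \eqqref{eq:small}. With $z=2\eta$ we have
$\lambda+z+u_j=\lambda+\eps+v_j$, and hence
$F(\lambda+z)=p(\lambda+\eps)r(\lambda+\eps)$. Proposition~\ref{prop:place}
now provides $B$, with rates bounded by $K+4\eta=K+\eps$. It has $n+M+1$
states, and $M+1\le300(K/\eps)^2\log D$ because $L\le6K/\eps$.
\end{proof}

\subsection{The Case of the Leading Eigenvalues}
An irreducible matrix $B$ has a simple negative eigenvalue that exceeds the
real parts of all the others, and its spectrum is closed under conjugation. The
leading eigenvalues obey no further restriction. In particular they need not be
real, even when all rates are positive.

\begin{theorem}\label{thm:lead}
Let $0<\beta<R$. Let $\Lambda$ be a finite list, closed under conjugation, in
the strip $-R<\re\lambda<-\beta$. Then there is a matrix $B$ whose eigenvalues
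with $\re\lambda\ge-R$ are exactly $-\beta$ and the members of $\Lambda$,
counted with multiplicity.
\end{theorem}
\begin{proof}
Choose $z\in(\beta,R)$ with $\re\lambda<-z$ on $\Lambda$, and put $a=z-\beta$.
Choose $u\ge2R$ so large that $|\lambda+z+u|<u$ on $\Lambda$. The map
$t(\lambda)=u/(\lambda+z+u)$ sends the half-plane $\re\lambda\ge-R$ injectively
into the disc $|t|\le2$, and $|t(\lambda)|>1$ on $\Lambda$. So, for some
$\rho\in(1,2)$, the real polynomial
$P(t)=\prod_{\lambda\in\Lambda}(1-t/t(\lambda))$ has no zeros in $|t|\le\rho$.

Let $T$ be a Taylor polynomial at $0$ of $-\log P$, and let $E$ be a Taylor
polynomial at $0$ of $e^{T}$. Take first the order of $T$ and then the order of
$E$ large. Then $E$ has no zeros in $|t|\le2$, and $g=PE$ is as close to $1$ as
we wish on $|t|\le\rho$. By Cauchy's estimates we may therefore assume that
$g(t)=1+\sum_{k=1}^\ell g_kt^k$ with $\ell\ge1$ and $\sum_{k\ge1}|g_k|<a/u$.

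Apply Proposition~\ref{prop:place} with all $u_j$ equal to $u$. It gives
\[
\det(\lambda I-B)=(\lambda+\beta)(\lambda+z+u)^\ell\,
P(t(\lambda))\,E(t(\lambda)),
\]
which has the required zeros in $\re\lambda\ge-R$.
\end{proof}

\section{The Limiting Eigenvalue Distributions of Matrix \emph{B}}
\label{sec:limit}
The \emph{eigenvalue distribution} of a matrix of size $N$ gives mass $1/N$ to
each eigenvalue, counted with multiplicity. Limits of measures are weak limits,
taken along sequences of matrices whose sizes tend to infinity.

\begin{definition}\label{def:lr}
A sequence of generators $Q_n$ of sizes $N_n\to\infty$ is called {\sl locally
reversible} when its rates are bounded by a common constant $K$ and
\[
\frac1{N_n}\sum_{|c|=k}\alpha(c)\longrightarrow0
\qquad\text{for every fixed }k\ge3 .
\]
\end{definition}

We note that $\alpha(c)\le q^+(c)+q^-(c)$. Hence the cycles of length $k$
through a given state contribute at most $K^{k-1}\max_{i\ne j}q_{ij}\le K^k$ to
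the sum. A sequence with bounded rates is therefore locally reversible if
$\max_{i\ne j}q_{ij}\to0$, or if for each $k$ some set of $o(N_n)$ states meets
all unbalanced cycles of length $k$. This covers the examples in the
introduction.

For compactly supported probability measures $\mu$ on $\mathbb C$ and $\nu$ on
$[0,\infty)$, we denote the left and right sides of \eqqref{eq:main} by
$U_\mu(\lambda)$ and $V_\nu(\lambda)$. Let $\sigma_w$ be the uniform
distribution on the circle $|\lambda+w|=w$. It is the limiting eigenvalue
distribution of a chain that runs around a long cycle at rate $w$. Then
$V_\nu=U_{\nu^\circ}$, where $\nu^\circ=\int\sigma_w\,d\nu(w)$.

\begin{theorem}\label{thm:limit}
For a probability measure $\mu$ on $\mathbb C$ the following are equivalent.
\begin{enumerate}[label=\alph*)]
\item $\mu$ is the limiting eigenvalue distribution of a sequence of matrices
$B$ with uniformly bounded rates.
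\item $\mu$ is the limiting eigenvalue distribution of a locally reversible
sequence of generators.
\item $\mu$ has compact support, is invariant under conjugation, and satisfies
$U_\mu\le V_\nu$ on $\mathbb C$ for some compactly supported probability
measure $\nu$ on $[0,\infty)$.
\end{enumerate}
\end{theorem}

We first record what the inequality in c) implies.

\begin{proposition}\label{prop:order}
Let $\mu$ have compact support, let $\nu$ be carried by $[0,K]$ with $K>0$, and
assume that $U_\mu\le V_\nu$. Then $\mu$ is carried by $\Delta_K$,
\begin{equation}\label{eq:moments}
\int(-\lambda)^k\,d\mu(\lambda)=\int w^k\,d\nu(w)\qquad(k\ge0),
\end{equation}
and $\int\varphi\,d\mu\le\int\varphi\,d\nu^\circ$ for every function $\varphi$
that is subharmonic in a neighbourhood of $\Delta_K$.
\end{proposition}
\begin{proof}
Outside $\Delta_K$ the function
$V_\nu(\lambda)=\int\log|\lambda+w|\,d\nu(w)$ is harmonic. So $U_\mu-V_\nu$ is
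subharmonic and nonpositive there, and it extends harmonically to infinity with
value $0$. By the maximum principle it vanishes outside $\Delta_K$. Hence $\mu$
has no mass there. Expanding the potentials at infinity gives
\eqqref{eq:moments}, and shows that $\mu$ and $\nu^\circ$ have the same
moments.

By the Riesz decomposition, on a slightly larger disc $\varphi$ is the sum of a
harmonic function and the potential $U_\tau$ of a finite positive measure
$\tau$ with compact support. The harmonic function has the same integral under
$\mu$ and $\nu^\circ$. By Fubini's theorem,
$\int U_\tau\,d\mu=\int U_\mu\,d\tau\le\int V_\nu\,d\tau
=\int U_\tau\,d\nu^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $m(B)\le1$, a) implies b). For the other two implications we use, for
$\delta,\eps>0$, the regularized potentials
\begin{align*}
U^\delta_\mu(\lambda)&=\int\log\max\{\delta,|\lambda-\zeta|\}\,d\mu(\zeta),\\
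V^\eps_\nu(\lambda)&=\int\log\max\{w+\eps,|\lambda+w|\}\,d\nu(w).
\end{align*}
They have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $U_\mu\le U_\mu^\delta$, and $V^\eps_\nu\downarrow V_\nu$ as
$\eps\downarrow0$.
\item $U^\delta_\mu(\lambda)$ is the mean of $U_\mu$ over the circle of radius
$\delta$ about $\lambda$, and $V^\eps_\nu$ is $1/\eps$-Lipschitz. So, for a
constant $\kappa$, the inequality $U_\mu\le V^\eps_\nu+\kappa$ on $\mathbb C$
implies $U^\delta_\mu\le V^\eps_\nu+\kappa+\delta/\eps$.
\item If $\mu_n\to\mu$ and $\nu_n\to\nu$, with supports in a fixed compact set,
then $U^\delta_{\mu_n}-U^\delta_\mu$ and $V^\eps_{\nu_n}-V^\eps_\nu$ tend to
zero uniformly on $\mathbb C$. This holds because the integrands are Lipschitz
in $\zeta$ and in $w$, uniformly in $\lambda$.
\end{enumerate}

\emph{b) implies c).} Let $\mu_n\to\mu$ be the eigenvalue distributions of a
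locally reversible sequence $Q_n$. They are conjugation invariant and carried
by $\Delta_K$, and so is $\mu$. Let $\nu_n$ be the eigenvalue distribution of
$-H_n$. By Theorem~\ref{thm:bound} and (P3) it is carried by $[0,2K]$. Passing
to a subsequence, we may assume that $\nu_n\to\nu$.

Fix $\eps>0$ and consider the invertible matrix $Q_n-\eps I$. It has the same
cycle weights $\alpha(c)$ as $Q_n$, and its matrix $G$ has norm at most
$1/\eps$. So $\xi(c)\le\eps^{-|c|}\alpha(c)$, and for fixed $k$ the cycles of
length at most $k$ contribute $o(N_n)$ to $\sum_c\xi(c)$. For the longer
cycles, Proposition~\ref{prop:xi} gives
\[
\sum_{|c|>k}\xi(c)\le\frac1k\sum_i\sum_{c\ni i}\xi(c)\le\frac{N_n}k .
\]
As $k$ is arbitrary, $\sum_c\xi(c)=o(N_n)$. Now \eqqref{eq:xibound}, applied to
$Q_n-\eps I$ at the point $\lambda-\eps$, reads
$U_{\mu_n}(\lambda)\le V^\eps_{\nu_n}(\lambda)+o(1)$, uniformly in $\lambda$.
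By (i)--(iii) we obtain $U_\mu\le U^\delta_\mu\le V^\eps_\nu+\delta/\eps$. We
let $\delta\downarrow0$ and then $\eps\downarrow0$.

\emph{c) implies a).} Let $\nu$ be carried by $[0,K]$ with $K>0$. By
Proposition~\ref{prop:order}, $\mu$ is carried by $\Delta_K$. For even $n$,
choose real monic polynomials $p_n$ of degree $n$, with zeros in $\Delta_K$,
whose zero distributions $\mu_n$ tend to $\mu$. This is possible because $\mu$
is conjugation invariant. Choose also lists $w^{(n)}\in[0,K]^n$ whose
distributions $\nu_n$ tend to $\nu$.

Fix $\eps\in(0,1)$. For every $\delta>0$, properties (i)--(iii) give,
uniformly on $\mathbb C$,
\[
U_{\mu_n}\le U^\delta_{\mu_n}\le U^\delta_\mu+o(1)
\le V^\eps_{\nu}+\delta/\eps+o(1)\le V^\eps_{\nu_n}+\delta/\eps+o(1).
\]
Since $\delta$ is arbitrary, there are constants $D_n\ge2$ with
$\log D_n=o(n)$ such that
\[
|p_n(\lambda+\eps)|\le D_n\prod_{j=1}^n
\max\{w^{(n)}_j+\eps,\ |\lambda+w^{(n)}_j+\eps|\}
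\qquad(\lambda\in\mathbb C).
\]
The zeros of $p_n(\lambda+\eps)$ lie in $\Delta_{K+\eps}$. So
Theorem~\ref{thm:real} applies to this polynomial, with $K+\eps$ in place of
$K$. It gives matrices $B$ with $n+o(n)$ states and rates bounded by $K+2$,
whose characteristic polynomials are divisible by $p_n(\lambda+2\eps)$. Their
eigenvalue distributions tend to the translate of $\mu$ by $-2\eps$. A diagonal
sequence with $\eps\downarrow0$ proves a).
\end{proof}

As an example, let $\nu$ be the point mass at $w>0$. By
Proposition~\ref{prop:order} and the maximum principle, c) then says that $\mu$
is conjugation invariant, is carried by $\Delta_w$, and has
$\int(\lambda+w)^kd\mu=0$ for all $k\ge1$. Thus every distribution on
$\Delta_w$ that is invariant under rotations about $-w$ is a limit for matrices
$B$. This includes the circular law.

\section{Applications}\label{sec:app}
\subsection{A general transient Markov chain}
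Theorems~\ref{thm:bound} and~\ref{thm:real} combine to an exact statement for
finite chains. All eigenvalues of a transient chain can be reproduced by a
matrix $B$, and the number of additional states is governed by $m(Q)$ rather
than by the size of $Q$.

\begin{cor}\label{cor:general}
Let $Q$ be a generator with $n$ states and rates bounded by $K$, whose
eigenvalues have real part at most $-\eps<0$. Then $\det(\lambda I-Q)$ divides
$\det(\lambda I-B)$ for some matrix $B$ with rates bounded by $3K$ and at most
\[
n+1000\,(K/\eps)^2\,(m(Q)+1)
\]
states.
\end{cor}
\begin{proof}
The trace of $Q$ shows that $\eps\le K$. Theorem~\ref{thm:bound} applies to
$Q+\eps I$. By (P3) the eigenvalues of this matrix lie in $\Delta_{2K}$, and
its numbers $w_j$ lie in $[0,2K]$. Now use Theorem~\ref{thm:real} with $2K$ in
place of $K$ and with $D=2^{m(Q)+1}$.
\end{proof}

For instance, $m(Q)\le k$ for the matrices with $k$ nonzero columns of
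\cite[Section 2.1.2]{KSS}. The same is true for a reversible chain on any graph
to which catastrophes into $k$ states are added.

The linear dependence on $m(Q)$ cannot be improved. Take $m$ disjoint directed
cycles of length $3$ with unit rates, and killing rate $1$ in every state. If
$o(m)$ additional states were enough, the uniform distribution on the roots of
$(\lambda+2)^3=1$ would satisfy condition c). By \eqqref{eq:moments}, $\nu$
would then have variance zero and a nonzero third central moment, which is
impossible.

\subsection{Oscillating modes}
The angle $\theta(\lambda)=\arg(-\lambda)$, with $\theta(0)=0$, measures how
much a mode oscillates relative to its damping. Dmitriev and Dynkin~\cite{DD}
showed that the largest angle for a given number of states is attained by the
directed cycle with equal rates. For locally reversible sequences the cycle is
extremal for the whole limiting distribution of the angles.

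\begin{cor}
Let $\mu$ satisfy the conditions of Theorem~\ref{thm:limit}. For every
continuous convex function $g$ on $[-\pi/2,\pi/2]$,
\[
\int g(\theta(\lambda))\,d\mu(\lambda)\le
\frac1\pi\int_{-\pi/2}^{\pi/2}g(\theta)\,d\theta ,
\]
with equality for $\mu=\sigma_w$, $w>0$. In particular
$\mu\{|\theta|\ge\pi/2-\beta\}\le4\beta/\pi$ for $0<\beta\le\pi/4$.
\end{cor}
\begin{proof}
For $\delta>0$ the function $g(\arg(\delta-\lambda))$ is subharmonic on
$\re\lambda<\delta$, being a convex function of a harmonic function. Apply
Proposition~\ref{prop:order} and let $\delta\downarrow0$. This bounds the left
side by $\int g(\theta)\,d\nu^\circ$. For $w>0$ the angle is uniform on
$(-\pi/2,\pi/2)$ under $\sigma_w$. For $w=0$ we use that $g(0)$ is at most the
mean of $g$. For the last statement take
$g(\theta)=\max\{0,|\theta|-\pi/2+2\beta\}$.
\end{proof}

\subsection{A birth-and-death process with random rates}\label{sec:random}
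Finally we identify the limit when the rates are drawn at random. Let the
nonnegative triples $(b^u_i,b^d_i,b^z_i)$, $i\ge0$, be i.i.d.\ and bounded,
with $b^u_i$ and $b^d_i$ bounded away from zero. Assume that $b^z_i$ is
independent of $(b^u_i,b^d_i)$ and has a bounded density. Let $B_\ell$ be the
matrix of \eqqref{eq:b}, in which $b^u_\ell$ is replaced by $0$.

Let $J_k$ be the symmetric tridiagonal matrix on $\{1,\ldots,k\}$ with diagonal
entries $b^z_i+b^d_i+b^u_i$ and off-diagonal entries
$(b^u_ib^d_{i+1})^{1/2}$. Its eigenvalue distribution converges almost surely
to a deterministic measure $\nu$, the density of states, cf.~\cite{PF}. Put
\[
\Phi(\lambda)=\int\log|\lambda+w|\,d\nu(w),\qquad
\gamma=\mathbb E\log b^u_0 .
\]

\begin{theorem}\label{thm:random}
Under these assumptions, the eigenvalue distribution of $B_\ell$ converges
almost surely to the measure $\mu$ with $U_\mu=\max\{\Phi,\gamma\}$. It is
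carried by the real line if and only if $\Phi\ge\gamma$ on $\mathbb C$. This is
the case whenever $\mathbb E\log b^u_0\le\mathbb E\log b^d_0$.
\end{theorem}
\begin{proof}
Fix a nonreal $\lambda$. Constants below depend on $\lambda$ and on the law of
the rates. Adding all other columns of $\lambda I-B_\ell$ to column $0$ turns
that column into $(\lambda+b^d_0,\lambda,\ldots,\lambda)'$. Let $P_k$ and $T_k$
be the principal minors of the resulting matrix on $\{0,\ldots,k\}$ and on
$\{k,\ldots,\ell\}$, with $P_{-1}=0$ and $T_{\ell+1}=T_{\ell+2}=1$. Put
$\pi_k=b^u_0\cdots b^u_{k-1}$. Expanding along column $0$ and along the last
row, respectively, we find
\begin{align}
\det(\lambda I-B_\ell)=P_\ell&=b^d_0T_1+\lambda\sum_{k=0}^\ell\pi_kT_{k+1},
\label{eq:sum}\\
P_k&=(\lambda+b^w_k)P_{k-1}-b^u_{k-1}b^d_kP_{k-2}+\lambda\pi_k
\quad(1\le k\le\ell).\label{eq:rec}
\end{align}

A symmetric change $E$ of a real symmetric matrix $J$ alters
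$\log|\det(\lambda I+J)|$ by at most
$\operatorname{rank}(E)\log(1+\|E\|/|\im\lambda|)$. With
$S_k=\log|\det(\lambda I+J_k)|$ and $S_0=0$, it follows that
$S_{k+1}-S_k=O(1)$ and $\log|T_{k+1}|=S_\ell-S_k+O(1)$. Almost surely
$S_k=k\Phi(\lambda)+o(k)$ and $\log\pi_k=k\gamma+o(k)$. Hence
\begin{equation}\label{eq:max}
\frac1\ell\log\max_{0\le k\le\ell}\pi_k|T_{k+1}|
\longrightarrow\max\{\Phi(\lambda),\gamma\}.
\end{equation}

It remains to exclude cancellation in \eqqref{eq:sum}. For $0\le i<\ell$, the
rate $b^z_{i+1}$ occurs in only one entry of the modified matrix, on the
diagonal. So $P_\ell$ is affine in $b^z_{i+1}$, with slope $P_iT_{i+2}$.
Conditioning on all other rates and using the bounded density, we get
\[
\mathbb P\big(|P_\ell|<\ell^{-3}|P_iT_{i+2}|\big)=O(\ell^{-3}).
\]
By the Borel--Cantelli lemma, almost surely for all large $\ell$,
\[
|P_\ell|\ge\ell^{-3}\max_{0\le i\le\ell}|P_iT_{i+2}| ,
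\]
the case $i=\ell$ being trivial. By \eqqref{eq:rec} and
$|P_0|\ge|\im\lambda|$, for each $k$ one of $|P_k|$, $|P_{k-1}|$, $|P_{k-2}|$
is at least a positive constant times $\pi_k$. The ratios $|T_j/T_{j+1}|$,
$j\ge1$, are bounded above and away from zero. So $|P_\ell|$ is at least a
positive constant times $\ell^{-3}\max_k\pi_k|T_{k+1}|$. Together with
Eqs.~(\ref{eq:sum}) and (\ref{eq:max}), this gives
$\ell^{-1}\log|P_\ell|\to\max\{\Phi(\lambda),\gamma\}$ almost surely.

By Fubini's theorem, almost surely this convergence holds for almost every
$\lambda$. The eigenvalue distributions are carried by a fixed disc, so along
any weakly convergent subsequence their potentials converge in
$L^1_{\mathrm{loc}}$. Every limit point therefore has the potential
$\max\{\Phi,\gamma\}$, which determines it.

If $\Phi\ge\gamma$, then $\mu$ is the image of $\nu$ under $w\mapsto-w$.
Otherwise the open set $\{\Phi<\gamma\}$ meets the upper half-plane. Then
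$U_\mu$ is constant on an open part of that half-plane and unbounded on the
whole of it. So it is not harmonic there, and $\mu$ has nonreal mass.

Finally, the corner entry of $(\lambda I+J_k)^{-1}$ has modulus
$e^{-S_k}\prod_{i=1}^{k-1}(b^u_ib^d_{i+1})^{1/2}\le1/|\im\lambda|$. Thus
$\Phi\ge\frac12\mathbb E\log(b^u_0b^d_0)$ off the real line, and everywhere by
upper semicontinuity. This proves the last statement.
\end{proof}

Both alternatives occur. Let the birth and death rates be constants with
$b^u>b^d$, and let the catastrophe rates lie in a short interval. Then $\nu$ is
close to an arcsine law on an interval of length $4(b^ub^d)^{1/2}$. For that
law $\Phi$ is continuous with minimum $\frac12\log(b^ub^d)<\gamma$, so it is
less than $\gamma$ at some nonreal point. This persists for $\nu$ when the
interval is short enough. A positive fraction of the eigenvalues of $B_\ell$
then stays away from the real line.

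\end{document}
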